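\documentclass[10pt,reqno]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defin}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\one}{{\bf 1}}
\newcommand{\veps}{\varepsilon}
\newcommand{\var}{\varphi}
\newcommand{\vs}{\varsigma}
\allowdisplaybreaks[4]

\title{Unbounded Variation and Uniqueness for \\ Two-Regime Bellman-Isaacs Equations with L\'evy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
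We consider discounted Bellman and Isaacs integro-differential equations on $\R^d$ whose coefficients jump across a hyperplane. On each side, the controlled dynamics have bounded characteristics that do not depend on the state. The coordinate normal to the hyperplane is driven by a fixed L\'evy process, to which the regime and the controls add a drift and jumps of bounded intensity. We prove that the comparison principle for bounded viscosity solutions in Ishii's sense, with no junction condition, holds for all such equations if and only if that L\'evy process has {\it unbounded variation}. We need no density, symmetry, or scaling of its L\'evy measure, and no convexity or coercivity of the Hamiltonians. As an application, we characterize the minimum discounted probability of exponential Parisian ruin when premiums and reinsurance terms change during insolvency and the surplus is perturbed by a L\'evy process of unbounded variation.

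\medskip

{\bf Keywords.} Discontinuous Hamiltonian; comparison principle; L\'evy process; unbounded variation; exponential Parisian ruin; optimal reinsurance.

\medskip

{\bf AMS 2020 Subject Classification.} 49L25, 35R09, 35B51, 60G51, 93E20, 91G05.
\end{abstract}

\section{Introduction}

An insurer with negative surplus operates under different rules than a solvent one. A regulator may close it down, policyholders may leave, and reinsurers may raise their prices or withdraw their cover. Each of these effects makes the insurer's Hamilton-Jacobi-Bellman (HJB) equation discontinuous at zero, and the claims make it non-local. Liang and Young \cite{LY2020} treated the first effect. They minimized the discounted probability of exponential Parisian ruin in the Cram\'er-Lundberg model and identified the value function as the only viscosity solution of its HJB equation. The central step of their work is a comparison principle. Following Giga, G\'orka, and Rybka \cite{GGR2011}, they proved it by translating the subsolution, which succeeds because the jump in their Hamiltonian has one sign. Their result leads one to ask when a discontinuous equation with jumps determines its solution in the absence of such a sign condition.

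For first-order equations, uniqueness often fails. The natural notion of solution, due to Ishii \cite{I1985}, asks that one of the two neighboring inequalities hold on the interface. Barles, Briani, and Chasseigne \cite{BBC2013} showed that a Bellman equation on two half-spaces can have many solutions in this sense. One must then select a solution by imposing an additional condition, such as the flux limiter of Imbert and Monneau \cite{IM2017} or the Kirchhoff condition of Lions and Souganidis \cite{LS2017}; see the monograph of Barles and Chasseigne \cite{BC2024}. For non-local equations, the closest work to ours is that of Barles, Ley, and Topp \cite{BLT2024}. They proved comparison on networks under a Kirchhoff condition, for coercive Hamiltonians and kernels of order strictly less than one, and they pointed out that higher orders are more delicate.

We determine exactly which L\'evy noises make an additional condition unnecessary. We consider two Isaacs equations on complementary half-spaces of $\R^d$, each with state-independent dynamics. The coordinate normal to the interface is driven by a L\'evy process $Z$ that is common to both regimes. The drifts, the jumps of finite intensity, the tangential noise, the discount rates, and the running costs may all be controlled and may all change across the interface. Our main result (Theorem \ref{thm:main}) is that comparison holds for every such equation if and only if $Z$ has unbounded variation. If $Z$ has bounded variation, then some Bellman equation in this class has a continuum of Lipschitz solutions.

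For the fractional Laplacian $(-\Delta)^{\alpha/2}$, the criterion reads $\alpha \ge 1$, a threshold familiar from the work of Tanaka, Tsuchiya, and Watanabe \cite{TTW1974} on stable processes with drift. However, the criterion is not a matter of scaling. It is met by the L\'evy measure $dz/(z^2 \ln (1/|z|))$ on $(-1/2, 1/2)$, whose generator is negligible at small scales compared with any non-zero drift. It is also met by many one-sided L\'evy measures and by many purely atomic ones.

In this generality we have neither a Harnack inequality nor a Lipschitz estimate at our disposal. We replace them with the following observation (Lemma \ref{lem:lattice}). If one discretizes the one-dimensional equation on a lattice, then the difference quotients of the solution obey a maximum principle on every edge except the one that crosses the interface. The quotient on that edge cannot be both very positive and very negative. Hence, the solution satisfies a {\it one-sided} Lipschitz bound, although we do not know in advance which one. On a half-line of slopes, any two of our Hamiltonians are ordered up to a constant, so the translation used in \cite{GGR2011, LY2020} becomes available again. Unbounded variation makes the limiting solution continuous and absorbs the constant. To pass to $\R^d$, we regularize in the tangential variables, as is done for local problems in \cite{BC2024} and in Soria-Carro and Stinga \cite{SS2023}, and we show that a counterexample in $\R^d$ would produce one on the line.

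We apply the comparison principle to a two-regime version of the problem in \cite{LY2020}. Its surplus is a controlled relative of the refracted L\'evy process of Kyprianou and Loeffen \cite{KL2010}, with a perturbation in the spirit of Dufresne and Gerber \cite{DG1991} and Furrer \cite{F1998}. If the perturbation has unbounded variation, however small it is, then the value function is the unique bounded viscosity solution of the HJB equation (Theorem \ref{thm:ruin}). This result complements the theorem of \cite{LY2020}, whose model has bounded variation, and does not contain it.

Section \ref{sec:frame} describes the equations and provides two tools. Section \ref{sec:one} proves comparison for a model equation on the line. Section \ref{sec:gen} extends comparison to $\R^d$, constructs the counterexample, and states the main result. Section \ref{sec:ruin} treats exponential Parisian ruin, and the appendix proves a standard lemma in the form that we need.

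\section{Two-regime framework}\label{sec:frame}

Write $x = (x', x_d) \in \R^{d-1} \times \R$, with $d \ge 1$, and call $\{x_d = 0\}$ the {\it interface}. Let $\| \cdot \|$ denote the supremum norm, and let $\mC^2_b$ denote the set of $\mC^2$ functions that are bounded together with their first and second derivatives. The {\it L\'evy generator} with triplet $(\gamma, \Sigma, \nu)$ acts on $\var \in \mC^2_b(\R^d)$ by
\begin{equation}\label{eq:gen}
\mG \var(x) = \gamma \cdot D\var(x) + \frac12 \operatorname{tr} \big( \Sigma D^2 \var(x) \big) + \int \Big( \var(x + z) - \var(x) - z \cdot D\var(x) \one_{\{|z| \le 1\}} \Big) \nu(dz).
\end{equation}
Its {\it normal part} $\mG^\perp$ is its restriction to functions of $x_d$ alone, that is, the generator of the last coordinate of the process. A one-dimensional generator $\mL$ with triplet $(\gamma, \sigma^2, \nu)$ has {\it unbounded variation} if
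\begin{equation}\label{eq:UV}
\sigma > 0 \qquad \hbox{or} \qquad \int_{|z| \le 1} |z| \, \nu(dz) = \infty.
\end{equation}
This is equivalent to unbounded variation of the sample paths; see Theorem 21.9 of Sato \cite{S1999}.

For each regime $i \in \{+, -\}$, let $A_i$ and $B_i$ be non-empty sets of controls, and define
\begin{equation}\label{eq:F}
F_i(x, r, \var) = \sup_{a \in A_i} \inf_{b \in B_i} \Big[ k_i^{ab}(x) \, r - f_i^{ab}(x) - \mG_i^{ab} \var(x) \Big],
\end{equation}
in which each $\mG_i^{ab}$ is a L\'evy generator on $\R^d$. We study the equation
\begin{equation}\label{eq:main}
F_+\big(x, u(x), u \big) = 0 \quad \hbox{for } x_d > 0, \qquad \qquad F_-\big(x, u(x), u \big) = 0 \quad \hbox{for } x_d < 0.
\end{equation}
We assume that there are constants $K < \infty$ and $\beta > 0$ and a one-dimensional L\'evy generator $\mL$ for which the following conditions hold, uniformly in $(i, a, b)$.

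\begin{itemize}
\item[(A1)] The triplet of $\mG_i^{ab}$ satisfies $|\gamma_i^{ab}| + |\Sigma_i^{ab}| + \int (1 \wedge |z|^2) \, \nu_i^{ab}(dz) \le K$, and $\nu_i^{ab}(|z| > R) \to 0$ as $R \to \infty$.
\item[(A2)] The functions $k_i^{ab}$ and $f_i^{ab}$ are bounded by $K$ and have a common modulus of continuity on $\R^d$, and $k_i^{ab} \ge \beta$.
\item[(A3)] There are a constant $c_i^{ab} \in [-K, K]$ and a measure $\Pi_i^{ab}$ of mass at most $K$ such that
\[
\big( \mG_i^{ab} \big)^\perp \var(t) = \mL \var(t) + c_i^{ab} \var'(t) + \int \big( \var(t + z) - \var(t) \big) \Pi_i^{ab}(dz).
\]
\end{itemize}
Apart from sharing $\mL$, the two regimes are unrelated.

\begin{defin}\label{def:visc}
A bounded, upper semi-continuous $($u.s.c.$)$ function $u$ is a {\rm subsolution} of \eqref{eq:main} if, whenever $\var \in \mC^2_b(\R^d)$ and $u - \var$ has a global maximum at $x$,
\[
\begin{cases}
F_\pm(x, u(x), \var) \le 0, &\quad \pm x_d > 0, \\
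\min_i F_i(x, u(x), \var) \le 0, &\quad x_d = 0.
\end{cases}
\]
A bounded, lower semi-continuous $($l.s.c.$)$ function is a {\rm supersolution} if the reverse inequalities hold at global minima, with $\max_i$ in place of $\min_i$. A {\rm solution} is both a subsolution and a supersolution. We say that {\rm comparison holds} if no subsolution exceeds a supersolution at any point.
\end{defin}

This is Ishii's notion of viscosity solution, which is also the one used in \cite{LY2020}.

\begin{remark}\label{rem:loc}
As in {\rm \cite{LY2020}}, we localize by means of a bounded penalty. Let $\xi \ge 0$ be smooth, zero on $\{|x| \le 1\}$, and equal on $\{|x| \ge 2\}$ to a constant that we take as large as the context requires. Set $\xi_m(x) = \xi(x/m)$. Then, {\rm (A1)} implies
\begin{equation}\label{eq:xi}
\lim_{m \to \infty} \, \sup_{i, a, b} \big\| \mG_i^{ab} \xi_m \big\| = 0.
\end{equation}
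Suppose $u - \var$ has a global maximum at $\bar x$, and add $\xi_m(x) + \veps \big(1 - e^{-|x - \bar x|^2} \big)$ to $\var$, with $m$ large and $\veps$ small. The maximum becomes strict, and $F_i$ changes as little as we wish. Moreover, for any uniformly bounded family $\{u_n\}$, the near-maximizers of $u_n - \var$ are confined to a compact set.

With this modification, the usual arguments for half-relaxed limits, for monotone schemes {\rm \cite{BS1991}}, and for Perron's method {\rm \cite{I1987}} apply to global test functions; see also Sections $4$ and $6$ of {\rm \cite{CIL1992}}. In particular, because $-K/\beta$ is a subsolution and $K/\beta$ is a supersolution, Perron's method yields a function $w$ with $\| w \| \le K/\beta$ whose u.s.c.\ envelope $w^*$ is a subsolution and whose l.s.c.\ envelope $w_*$ is a supersolution. This construction does not use comparison. \qed
\end{remark}

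Our first tool applies away from the interface. It is a version of the non-local maximum principle of Jakobsen and Karlsen \cite{JK2006} and Barles and Imbert \cite{BI2008}, and we prove it in Appendix \ref{sec:A}.

\begin{lemma}\label{lem:doubling}
Let $F$ be a single operator of the form \eqref{eq:F} that satisfies {\rm (A1)} and {\rm (A2)}. Let $u$ be u.s.c.\ and $v$ be l.s.c., both bounded on $\R^d$. Suppose that, in the viscosity sense on an open set $\Omega$,
\[
F(x, u(x), u) \le c_1 \qquad \hbox{and} \qquad F(x, v(x), v) \ge - c_2,
\]
for constants $c_1$ and $c_2$. If $\var \in \mC^2_b$, if $u - v - \var$ has a global maximum at $\bar x \in \Omega$, and if $u(\bar x) > v(\bar x)$, then
\[
\beta \big( u(\bar x) - v(\bar x) \big) \le c_1 + c_2 + \sup_{a, b} \mG^{ab} \var(\bar x).
\]
\end{lemma}

Our second tool is an analytic form of Tanaka's formula. It says that a generator of unbounded variation is infinite at a corner.

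\begin{lemma}\label{lem:chi}
Suppose $\mL$ has unbounded variation. There are functions $\chi_n \in \mC^2_b(\R)$ and a constant $C_\chi$ such that
\[
0 \le \chi_n(t) \le |\tanh t|, \qquad \| \chi_n' \| \le 1, \qquad \mL \chi_n \ge - C_\chi, \qquad \lim_{n \to \infty} \mL \chi_n(0) = \infty.
\]
\end{lemma}

\begin{proof}
Let $j_n(s) = \sqrt{s^2 + n^{-2}} - n^{-1}$ and $\chi_n(t) = j_n(\tanh t)$. The first two properties are clear. Because $j_n$ is convex,
\[
\mL \chi_n(t) \ge j_n'(\tanh t) \, (\mL \tanh)(t) \ge - \| \mL \tanh \|.
\]
Finally, $\mL \chi_n(0) = n \sigma^2/2 + \int \chi_n \, d\nu$, which tends to infinity by \eqref{eq:UV} and Fatou's lemma.
\end{proof}

\section{Uniqueness across the interface: one-dimensional model}\label{sec:one}

Throughout this section, $\mL$ has triplet $(\gamma, \sigma^2, \nu)$ and unbounded variation. We consider
\begin{equation}\label{eq:model}
\kappa(t) w - \mL w + H_\pm(w') = g(t) \qquad \hbox{for } \pm t > 0,
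\end{equation}
in which $\kappa \ge 1$ and $g$ are bounded Lipschitz functions on $\R$. The Hamiltonians $H_\pm$ are positively homogeneous of degree one, with $|H_\pm(p)| \le K |p|$. Any such function on $\R$ is the maximum or the minimum of two linear functions with slopes in $[-K, K]$. Thus, \eqref{eq:model} is a special case of \eqref{eq:main}, with $\beta = 1$. Define
\[
C_1 = \operatorname{Lip}(g) + \| g \| \operatorname{Lip}(\kappa).
\]
We first construct one solution of \eqref{eq:model} that satisfies a one-sided Lipschitz bound. Then, we compare all subsolutions and supersolutions with that solution.

\subsection{Lattice approximation}

For small $h > 0$, choose $r_h \in (0, 1)$ so that $r_h \to 0$ and $h \, \nu(|z| > r_h) \to 0$ as $h \to 0$. Let $[z]_h$ be a point of $h\Z$ nearest to $z$, and let $\nu_h$ be the image under $z \mapsto [z]_h$ of the restriction of $\nu$ to $\{|z| > r_h\}$. Set $\gamma_h = \gamma - \int_{r_h < |z| \le 1} z \, \nu(dz)$, and note that $h \gamma_h \to 0$. With
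\[
D_h \var(t) = \frac{\var(t + h) - \var(t - h)}{2h} \, , \qquad D^2_h \var(t) = \frac{\var(t + h) - 2 \var(t) + \var(t - h)}{h^2} \, ,
\]
define
\begin{align*}
\mL_h \var(t) &= \gamma_h D_h \var(t) + \frac{\sigma^2 + h (|\gamma_h| + K)}{2} \, D^2_h \var(t) + \int \big( \var(t + z) - \var(t) \big) \nu_h(dz), \\
S_i \var(t) &= \mL_h \var(t) - H_i \big( D_h \var(t) \big).
\end{align*}
For $\var \in \mC^2_b$, Taylor's formula shows that $\mL_h \var$ is bounded uniformly in $h$ and converges locally uniformly to $\mL \var$.

We can write $\mL_h \var(t) = \sum_{j \in \Z} \omega^0_j \big( \var(t + jh) - \var(t) \big)$, with weights of finite sum $\Lambda_h$ that satisfy
\begin{equation}\label{eq:weights}
\omega^0_j \ge \nu_h(\{jh\}), \qquad \omega^0_{\pm 1} \ge \nu_h(\{\pm h\}) + \frac{\sigma^2}{2h^2} + \frac{K}{2h} \, .
\end{equation}
Also, $H_i(p) - H_i(\tilde p) = \vartheta (p - \tilde p)$ for some $\vartheta \in [-K, K]$. Therefore, for any bounded $\var$ and $\tilde \var$,
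\begin{equation}\label{eq:mono}
S_i \var(t) - S_i \tilde \var(t) = \sum_{j \in \Z} \omega_j \, (\var - \tilde \var)(t + jh) - \Lambda_h (\var - \tilde \var)(t),
\end{equation}
in which the weights $\omega_j \ge 0$ depend on $(i, t, \var, \tilde \var)$ but always sum to $\Lambda_h$. Let $i(t) = +$ for $t \ge 0$ and $i(t) = -$ for $t < 0$.

\begin{lemma}\label{lem:lattice}
The equation
\begin{equation}\label{eq:scheme}
\kappa(t) W_h(t) - S_{i(t)} W_h(t) = g(t), \qquad t \in h\Z,
\end{equation}
has a unique bounded solution, and $\| W_h \| \le \| g \|$. Moreover, there is a sign $\vs \in \{1, -1\}$ such that the difference quotient $P_h(t) = \big( W_h(t + h) - W_h(t) \big)/h$ satisfies
\begin{equation}\label{eq:oneside}
\vs P_h(t) \ge - C_1, \qquad \hbox{for all } t \in h\Z.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:mono}, the map $W \mapsto \big( g + \Lambda_h W + S_{i(\cdot)} W \big)/(\kappa + \Lambda_h)$ contracts the supremum norm by the factor $\Lambda_h/(1 + \Lambda_h)$. Its fixed point is $W_h$. Because $S_i 0 = 0$, we have $(1 + \Lambda_h) \| W_h \| \le \| g \| + \Lambda_h \| W_h \|$, which gives the bound on $W_h$.

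If $t \ne -h$, then $i(t + h) = i(t)$. Subtract \eqref{eq:scheme} at $t$ from \eqref{eq:scheme} at $t + h$, and apply \eqref{eq:mono} to $W_h(\cdot + h)$ and $W_h$. We obtain
\begin{equation}\label{eq:P}
\bigg| \big( \kappa(t) + \Lambda_h \big) P_h(t) - \sum_{j \in \Z} \omega_j P_h(t + jh) \bigg| \le C_1, \qquad t \ne -h.
\end{equation}
Let $\bar P = \sup P_h$, which is finite. If $\bar P > \max \big( P_h(-h), C_1 \big)$, then \eqref{eq:P} implies
\[
\bar P = \sup_{t \ne -h} P_h(t) \le \frac{\Lambda_h \bar P + C_1}{1 + \Lambda_h} < \bar P,
\]
which is impossible. The same argument applies to $-P_h$, so
\[
\min \big( P_h(-h), -C_1 \big) \le P_h \le \max \big( P_h(-h), C_1 \big).
\]
Thus, \eqref{eq:oneside} holds with $\vs = 1$ if $P_h(-h) \ge 0$ and with $\vs = -1$ otherwise.
\end{proof}

\subsection{One-sided Lipschitz solution}

\begin{prop}\label{prop:W}
Equation \eqref{eq:model} has a continuous solution $W$, with $\| W \| \le \| g \|$, such that $t \mapsto \vs W(t) + C_1 t$ is non-decreasing for some $\vs \in \{1, -1\}$.
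\end{prop}

\begin{proof}
Extend $W_h$ to $\R$ by $W_h(t) = W_h(h \lfloor t/h \rfloor)$, and choose a sequence $h \to 0$ along which $\vs$ is constant. By \eqref{eq:oneside} and Helly's selection theorem, there are a subsequence and a function $W$, with $\| W \| \le \| g \|$ and with $\vs W(t) + C_1 t$ non-decreasing, such that
\begin{equation}\label{eq:helly}
W_h(t_h) \to W(t) \quad \hbox{whenever } t_h \to t \hbox{ and } W \hbox{ is continuous at } t.
\end{equation}

We show that $W$ is continuous by means of an energy estimate. Fix $R > 0$ and a smooth, compactly supported function $\zeta \ge 0$ that equals $1$ on $[-R - 1, R + 1]$. Define
\[
Q_h(t) = \mL_h \big( W_h^2 \big)(t) - 2 W_h(t) \mL_h W_h(t) = \sum_{j \in \Z} \omega_j^0 \big( W_h(t + jh) - W_h(t) \big)^2.
\]
Let $\mL_h^*$ be the operator with reflected weights $\omega^0_{-j}$. By summing over $t \in h\Z$, we get
\begin{equation}\label{eq:energy}
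h \sum \zeta Q_h = h \sum W_h^2 \, \mL_h^* \zeta - 2 h \sum \zeta W_h \, \mL_h W_h.
\end{equation}
The first term on the right is bounded uniformly in $h$. Indeed, $\mL_h^* \zeta$ is uniformly bounded, and the points at distance more than $2$ from the support of $\zeta$ contribute at most a constant times $\nu(|z| > 1)$. For the second term, \eqref{eq:scheme} gives
\[
|\mL_h W_h| \le (\| \kappa \| + 1) \| g \| + K |D_h W_h|.
\]
By \eqref{eq:oneside}, $|P_h| \le \vs P_h + 2 C_1$, and sums of $h P_h$ telescope. Hence, $h \sum \zeta |D_h W_h|$ is bounded uniformly in $h$, and so is the second term in \eqref{eq:energy}. From \eqref{eq:weights}, we deduce
\begin{equation}\label{eq:energy2}
\frac{\sigma^2}{2} \int_{-R}^R P_h(t)^2 \, dt + \int_{|z| > r_h} \int_{-R}^R \big( W_h(t + [z]_h) - W_h(t) \big)^2 dt \, \nu(dz) \le C_R,
\end{equation}
with $C_R$ independent of $h$.

If $\sigma > 0$, then \eqref{eq:energy2} and the Cauchy-Schwarz inequality bound the H\"older-$\frac12$ constant of $W_h$ on $h\Z \cap [-R, R]$, so $W$ has no jump in $(-R, R)$. If $\sigma = 0$, then \eqref{eq:helly}, \eqref{eq:energy2}, and Fatou's lemma give
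\[
\int \int_{-R}^R \big( W(t + z) - W(t) \big)^2 dt \, \nu(dz) \le C_R.
\]
A jump of size $J > 0$ in $(-R, R)$ would make the inner integral at least $J^2 |z|/4$ for all small $|z|$, which contradicts \eqref{eq:UV}. Because $R$ is arbitrary, $W$ is continuous. By \eqref{eq:helly}, the convergence of $W_h$ to $W$ is locally uniform.

That $W$ is a solution follows as in Barles and Souganidis \cite{BS1991}. Suppose $W - \var$ has a global maximum at $t_0$, and modify $\var$ as in Remark \ref{rem:loc}. Then, $W_h - \var$ attains its maximum over $h\Z$ at points $t_h \to t_0$. By \eqref{eq:mono}, $S_i W_h(t_h) \le S_i \var(t_h)$, so
\[
\kappa(t_h) W_h(t_h) - S_{i(t_h)} \var(t_h) \le g(t_h).
\]
Let $h \to 0$ along a subsequence on which $i(t_h)$ is constant to obtain the subsolution inequality at $t_0$. The supersolution inequality is proved in the same way.
\end{proof}

\subsection{Comparison for the model equation}

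\begin{thm}\label{thm:model}
If $\mL$ has unbounded variation, then comparison holds for \eqref{eq:model}.
\end{thm}

\begin{proof}
Let $W$ be as in Proposition \ref{prop:W}. It is enough to prove $U \le W$ for every subsolution $U$. Indeed, if $V$ is a supersolution, then $-V$ is a subsolution of the equation with data $-H_\pm(-p)$ and $-g$, and $-W$ is a solution of that equation with the properties in Proposition \ref{prop:W}. The same argument then gives $W \le V$.

Choose $j \in \{+, -\}$ with $H_j(\vs) \le H_{-j}(\vs)$. By homogeneity,
\begin{equation}\label{eq:order}
H_j(p) \le H_{-j}(p) + C_2 \qquad \hbox{whenever } \vs p \ge - C_1,
\end{equation}
in which $C_2 = 2 K C_1$. Every test function that touches $W$ has slope $p$ with $\vs p \ge -C_1$ at the point of contact.

Let $s \ne 0$ have sign $j$, and define $W^s(t) = W(t + s)$. We claim that each $t_0 \in \R$ has a neighborhood on which, for one positively homogeneous $H$ with $|H(p)| \le K|p|$,
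\begin{equation}\label{eq:common}
\begin{cases}
\kappa U - \mL U + H(U') \le g, \\
\kappa W^s - \mL W^s + H \big( (W^s)' \big) \ge g - C_1 |s| - C_2 \one_{\{|t_0| \le |s|\}},
\end{cases}
\end{equation}
in the viscosity sense. The term $C_1 |s|$ accounts for translating $\kappa$ and $g$. If $|t_0| > |s|$, then $t_0$ and $t_0 + s$ lie strictly on the same side of zero, and we take $H$ to be the Hamiltonian of that side. If $|t_0| \le |s|$, then at least one of the following holds.
\begin{itemize}
\item The number $t_0 + s$ is non-zero with sign $j$. Take $H = \min(H_+, H_-)$. Then, $U$ is a subsolution for $H$ everywhere. Near $t_0$, $W^s$ is a supersolution for $H_j$, and $H_j \le H + C_2$ at its test slopes by \eqref{eq:order}.
\item The number $t_0$ is non-zero with sign $-j$. Take $H = H_{-j}$. Then, $U$ is a subsolution for $H$ near $t_0$. Everywhere, $W^s$ is a supersolution for $\max(H_+, H_-)$, and $\max(H_+, H_-) \le H + C_2$ at its test slopes by \eqref{eq:order}.
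\end{itemize}
This proves \eqref{eq:common}.

Now, suppose $U(t_1) - W(t_1) = 3M > 0$ for some $t_1$. Fix $m > |t_1|$ and $\delta \in (0, M \wedge 1)$ such that
\begin{equation}\label{eq:small}
\| \mL \xi_m \| + K \| \xi_m' \| + \delta (K + C_\chi) < M/2.
\end{equation}
By Lemma \ref{lem:chi}, we can fix $n$ with $\delta \mL \chi_n(0) > C_2$. Finally, because $W$ and $\mL \chi_n$ are continuous, we can take $|s|$ so small that
\[
C_1 |s| < M/2, \qquad U(t_1) - W^s(t_1) > 2M, \qquad \delta \mL \chi_n > C_2 \; \hbox{ on } [-|s|, |s|].
\]
The function $U - W^s - (\xi_m - \delta \chi_n)$ attains its maximum at some $t_0$, and this maximum exceeds $2M$. Hence, $U(t_0) - W^s(t_0) > M$. On the other hand, \eqref{eq:common} and Lemma \ref{lem:doubling} give
\[
U(t_0) - W^s(t_0) \le C_1 |s| + \| \mL \xi_m \| + K \| \xi_m' \| + \delta K + \Big( C_2 \one_{\{|t_0| \le |s|\}} - \delta \mL \chi_n(t_0) \Big).
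\]
The expression in parentheses is at most $\delta C_\chi$, so the right side is less than $M$ by \eqref{eq:small}. This contradiction proves $U \le W$.
\end{proof}

\section{Uniqueness across the interface: general model}\label{sec:gen}

\subsection{Comparison principle}

\begin{thm}\label{thm:comp}
Assume {\rm (A1)--(A3)}. If $\mL$ has unbounded variation, then comparison holds for \eqref{eq:main}.
\end{thm}

\begin{proof}
Let $u$ be a subsolution and $v$ a supersolution, and suppose $M = u(x_0) - v(x_0) > 0$ for some $x_0$. In three steps, we construct a counterexample to Theorem \ref{thm:model}. If $d = 1$, ignore the tangential variables.

\medskip

\noindent {\bf Step 1: A maximum on the interface.} Define the tangential sup-convolution
\[
u^\veps(x) = \max_{y' \in \R^{d-1}} \left[ u(y', x_d) - \frac{|y' - x'|^2}{2 \veps} \right],
\]
which is bounded and u.s.c. Suppose $u^\veps - \var$ has a global maximum at $x$, and let $y = (y', x_d)$ attain the maximum in the definition of $u^\veps(x)$. Then, $u - \var(\cdot + x - y)$ has a global maximum at $y$, with $|x - y| \le 2 \sqrt{\veps \| u \|}$ and $u(y) \ge u^\veps(x)$. By (A2), $u^\veps$ is, therefore, a subsolution of \eqref{eq:main} up to a constant error $\omega(\veps)$ that vanishes with $\veps$.

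For $m > |x_0|$ and $0 < \delta < M \wedge 1$, the function
\begin{equation}\label{eq:Theta}
u^\veps(x) - v(x) - \xi_m(x) + \delta |\tanh x_d|
\end{equation}
attains its maximum at some $\bar x$, and $u^\veps(\bar x) - v(\bar x) \ge M - \delta$. If $\pm \bar x_d > 0$, then $\bar x$ also maximizes $u^\veps - v - (\xi_m \mp \delta \tanh x_d)$. In that case, Lemma \ref{lem:doubling} gives
\[
\beta (M - \delta) \le \omega(\veps) + \sup_{i, a, b} \big\| \mG_i^{ab} \xi_m \big\| + \delta \sup_{i, a, b} \big\| (\mG_i^{ab})^\perp \tanh \big\|.
\]
By \eqref{eq:xi}, we can fix $\veps$, $m$, and $\delta$ for which this inequality is false. Then, $\bar x_d = 0$. Constants in the rest of the proof may depend on these three parameters.

\medskip

\noindent {\bf Step 2: Elimination of the tangential variables.} Let $\tilde v = v + \xi_m$, let $\bar y'$ attain the maximum in the definition of $u^\veps(\bar x)$, and let $q = (\bar y' - \bar x')/\veps$. Define
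\[
Q_1(y') = q \cdot (y' - \bar y') + \frac{|y' - \bar y'|^2}{\veps} \, , \qquad Q_2(x') = - q \cdot (x' - \bar x') + \frac{|x' - \bar x'|^2}{\veps} \, .
\]
We have $|y' - x'|^2 - |\bar y' - \bar x'|^2 \le 2 \veps \big( Q_1(y') + Q_2(x') \big)$. Because $\bar x$ maximizes \eqref{eq:Theta}, it follows that, for all $x'$, $y'$, and $t$,
\begin{equation}\label{eq:split}
u(y', t) - \tilde v(x', t) + \delta |\tanh t| \le u(\bar y', 0) - \tilde v(\bar x', 0) + Q_1(y') + Q_2(x').
\end{equation}
Replace each $Q_l$ by a function $\phi_l \in \mC^2_b(\R^{d-1})$ that equals $Q_l$ on $\{Q_l \le B\}$ and is at least $B$ elsewhere. The functions $u$ and $\tilde v$ are bounded, and the $Q_l$ are bounded below, so \eqref{eq:split} remains true if $B$ is large enough. Define
\[
U(t) = \max_{y'} \big[ u(y', t) - \phi_1(y') \big], \qquad V(t) = \min_{x'} \big[ \tilde v(x', t) + \phi_2(x') \big].
\]
For large $B$, these extrema are attained in fixed compact sets. Thus, $U$ is u.s.c., $V$ is l.s.c., and both are bounded. By \eqref{eq:split}, $U(t) - V(t) + \delta |\tanh t| \le U(0) - V(0)$.

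Define the positively homogeneous Hamiltonians $H_i(p) = \sup_a \inf_b \big( - c_i^{ab} p \big)$. We claim that, for some constant $C_0$,
\begin{equation}\label{eq:UVineq}
- \mL U + H_\pm(U') \le C_0, \qquad - \mL V + H_\pm(V') \ge - C_0 \qquad \hbox{for } \pm t > 0,
\end{equation}
in the sense of Definition \ref{def:visc}, including at $t = 0$.

To see this, suppose $\var \ge U$ with equality at $t$. Let $\tilde \var = T \circ \var$, in which $T$ is smooth and non-decreasing, $T(r) = r$ for $r \le \| U \| + 1$, and $T(r) \le \min(r, \| U \| + 2)$. Then, $U \le \tilde \var \le \var$, $\tilde \var = \var$ near $t$, and $\| \tilde \var \| \le \| U \| + 2$. The function $u(y) - \phi_1(y') - \tilde \var(y_d)$ has a global maximum at a point $y$ with $y_d = t$. In the subsolution inequality for $u$ at that point, the terms $k_i^{ab} u$, $f_i^{ab}$, and $\mG_i^{ab} \phi_1$ and the integral with respect to $\Pi_i^{ab}$ are all bounded independently of $\var$. By (A3),
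\[
- \mL \tilde \var(t) + H_i \big( \var'(t) \big) \le C_0,
\]
in which $i$ is the sign of $t$ if $t \ne 0$ and is one of the two regimes if $t = 0$. Because $\mL \tilde \var(t) \le \mL \var(t)$, we have the first inequality in \eqref{eq:UVineq}. The second is symmetric.

Adding a constant to $V$ does not affect \eqref{eq:UVineq}, so we may assume
\begin{equation}\label{eq:corner}
U(0) = V(0), \qquad U(t) + \delta |\tanh t| \le V(t) \quad \hbox{for all } t \in \R.
\end{equation}

\medskip

\noindent {\bf Step 3: Removal of the constant $C_0$.} Let $\xi$ be the one-dimensional penalty of Remark \ref{rem:loc}, with value $\| U \| + \| V \| + 2$ for $|t| \ge 2$. Define
\[
\widehat U = U + \frac{\delta}{3} \, \chi_n - \xi, \qquad \widehat V = V - \frac{\delta}{3} \, \chi_n + \xi.
\]
By \eqref{eq:corner}, $\widehat U(0) = \widehat V(0)$ and $\widehat U + \frac{\delta}{3} |\tanh t| \le \widehat V$. Also, $\widehat U \le -1$ and $\widehat V \ge 1$ for $|t| \ge 2$. By \eqref{eq:UVineq}, there is a constant $C$, independent of $n$, such that
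\begin{equation}\label{eq:hat}
\begin{cases}
\widehat U + 1 - \mL \widehat U + H_\pm \big( \widehat U' \big) \le C - \frac{\delta}{3} \mL \chi_n, \\[0.5ex]
\widehat V - 1 - \mL \widehat V + H_\pm \big( \widehat V' \big) \ge - C + \frac{\delta}{3} \mL \chi_n,
\end{cases}
\end{equation}
again in the sense of Definition \ref{def:visc}. Use Lemma \ref{lem:chi} to fix $n$ and then $r \in (0, 1)$ such that $\frac{\delta}{3} \mL \chi_n \ge C$ on $[-2r, 2r]$.

Let $0 < \eta < \frac{\delta}{12} \tanh r$. There is a smooth, compactly supported function $g_0$ with
\[
\widehat U + 2 \eta \le g_0 \le \widehat V - 2 \eta \qquad \hbox{on } \{|t| \ge r\}.
\]
Indeed, by semi-continuity, a constant satisfies these bounds near each point with $r \le |t| \le 2$. The constant $0$ satisfies them for $|t| > 2$, and we combine these constants by a finite partition of unity.

Let $\zeta$ be smooth, with values in $[0, 1]$, equal to $0$ on $[-r, r]$ and to $1$ outside $(-2r, 2r)$. For $N > 0$, set $\kappa = 1 + N \zeta$ and $g = N \zeta g_0$. From \eqref{eq:hat},
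\[
\kappa \big( \widehat U + \eta \big) - \mL \widehat U + H_\pm \big( \widehat U' \big) - g \le C - \frac{\delta}{3} \, \mL \chi_n - N \eta \zeta.
\]
The right side is non-positive on $[-2r, 2r]$ by the choice of $r$, and it is non-positive elsewhere if $N \eta \ge C + C_\chi$. For such $N$, $\widehat U + \eta$ is a subsolution of \eqref{eq:model}. In the same way, $\widehat V - \eta$ is a supersolution of the same equation. But, $\widehat U(0) + \eta > \widehat V(0) - \eta$, which contradicts Theorem \ref{thm:model}.
\end{proof}

The following corollary shows that the solution does not depend on how one interpolates between the two regimes near the interface.

\begin{cor}\label{cor:stable}
Under the hypotheses of Theorem {\rm \ref{thm:comp}}, equation \eqref{eq:main} has a unique solution $u$. Moreover, let $\{w_n\}$ be uniformly bounded. Suppose $w_n^*$ is a subsolution and $(w_n)_*$ is a supersolution in the weaker sense in which the minimum and maximum in Definition {\rm \ref{def:visc}} are used on the whole strip $\{|x_d| \le 1/n\}$. Then, $w_n \to u$ locally uniformly.
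\end{cor}

\begin{proof}
The function $w$ in Remark \ref{rem:loc} satisfies $w^* \le w_*$ by Theorem \ref{thm:comp}, so it is a solution. Uniqueness also follows from that theorem. The upper and lower half-relaxed limits of $\{w_n\}$ are, respectively, a subsolution and a supersolution of \eqref{eq:main}. By comparison, both equal $u$, which is equivalent to locally uniform convergence.
\end{proof}

\subsection{Necessity of unbounded variation}

The next construction adapts to an arbitrary L\'evy measure the mechanism found by Barles, Briani, and Chasseigne \cite{BBC2013} for first-order equations.

\begin{thm}\label{thm:counter}
Let $\mG$ be a L\'evy generator on $\R^d$ whose normal part has bounded variation, so that
\[
\mG^\perp \var = \gamma_0 \var' + \mJ \var, \qquad \mJ \var(t) = \int \big( \var(t + z) - \var(t) \big) \nu(dz), \qquad \int \big( 1 \wedge |z| \big) \nu(dz) < \infty.
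\]
Let $u_0(t) = - e^{-|t|}$ and $f = u_0 - \mJ u_0$. Then, the Bellman equation
\begin{equation}\label{eq:counter}
u - \mG u + \gamma_0 \partial_d u + \big| \partial_d u \mp e^{-|x_d|} \big| = f(x_d) \qquad \hbox{for } \pm x_d > 0
\end{equation}
satisfies {\rm (A1)--(A3)} with $\mL = \mG^\perp$ and has a continuum of bounded Lipschitz solutions.
\end{thm}

\begin{proof}
The function $f$ is bounded and uniformly continuous. By writing $|p| = \max(p, -p)$, we put \eqref{eq:counter} in the form \eqref{eq:F}, with two controls, and (A1)--(A3) hold.

We look for bounded Lipschitz solutions that depend only on $t = x_d$. For such a function $u$, the integral $\mJ u$ converges at every point. If $\var$ touches $u$ from above at $x$, with $p = \partial_d \var(x)$, then the tangential gradient of $\var$ vanishes at $x$ and its tangential Hessian is non-negative. Because $\mG^\perp$ has no Gaussian part, the last row and column of $\Sigma$ are zero. Hence, $\mG \var(x) \ge \gamma_0 p + \mJ u(t)$, and the reverse inequality holds if $\var$ touches $u$ from below. It suffices, therefore, to verify Definition \ref{def:visc} for the expressions
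\[
E_\pm(t, p) = u(t) - \mJ u(t) + \big| p \mp e^{-|t|} \big| - f(t),
\]
in which $p$ ranges over the superdifferential or the subdifferential of $u$ at $t$.

Choose $r > 0$ with $r + \int (r \wedge |z|) \, \nu(dz) \le 1$, which is possible because the variation is bounded. Let $\ell(t) = (1 - |t|/r)^+$, so that $\ell - \mJ \ell \le 1/r$. Consider the obstacle problem
\begin{equation}\label{eq:obstacle}
\min \big( \pi - \mJ \pi - |\pi'|, \; \pi - \ell \big) = 0 \qquad \hbox{on } \R.
\end{equation}
It has no interface, so Lemma \ref{lem:doubling} and \eqref{eq:xi} give comparison, and Perron's method gives a solution $\pi$. The functions $\ell$ and $\pi(\cdot + s) - |s|/r$, for $s \in \R$, are subsolutions, and the constant $1$ is a supersolution. Thus, $\pi$ is Lipschitz, $\ell \le \pi \le 1$, and $\pi(0) = 1$. By dominated convergence, the viscosity inequalities for $\pi$ hold with $\mJ$ evaluated on $\pi$ itself.

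We claim that
\begin{equation}\label{eq:pi}
\pi - \mJ \pi - |\pi'| = 0 \qquad \hbox{on } \R \setminus \{0\}.
\end{equation}
In view of \eqref{eq:obstacle}, we only need the subsolution inequality at points $t \ne 0$ with $\pi(t) = \ell(t)$. At such a point, $\mJ \pi(t) \ge \mJ \ell(t)$. If $0 < |t| < r$, then any supergradient $q$ of $\pi$ at $t$ is also one of $\ell$, so $|q| = 1/r \ge \pi(t) - \mJ \pi(t)$. If $|t| \ge r$, then $\pi(t) = 0$ and $\mJ \pi(t) \ge 0$. This proves \eqref{eq:pi}.

For $0 < s \le r$, let $u = u_0 - s \pi$. If $\pm t > 0$ and $p = u_0'(t) - s q$, then
\[
E_\pm(t, p) = - s \big( \pi(t) - \mJ \pi(t) - |q| \big).
\]
By \eqref{eq:pi}, $u$ is a solution away from the interface. Because $u(t) - u(0) \ge 1 - e^{-|t|}$, the superdifferential of $u$ at $0$ is empty, and the subsolution condition there is vacuous. Finally, for every $p \in \R$,
\[
\max_i E_i(0, p) = 1 + |p| - s \big( \pi(0) - \mJ \pi(0) \big) \ge 1 - s \big( \ell(0) - \mJ \ell(0) \big) \ge 1 - \frac{s}{r} \ge 0.
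\]
Thus, each $s \in (0, r]$ gives a solution, and these solutions differ at $t = 0$.
\end{proof}

Together, Theorems \ref{thm:comp} and \ref{thm:counter} give our main result.

\begin{thm}\label{thm:main}
Let $\mG$ be the generator of any L\'evy process in $\R^d$, and let $\mL = \mG^\perp$. The following statements are equivalent.
\begin{enumerate}
\item[$(1)$] $\mL$ has unbounded variation.
\item[$(2)$] Comparison holds for every equation \eqref{eq:main} that satisfies {\rm (A1)--(A3)} with this $\mL$.
\item[$(3)$] Every such equation of the form $u - \mG u + H_\pm(x, Du) = 0$, with $H_\pm$ convex in $Du$, has at most one bounded Lipschitz solution.
\end{enumerate}
In particular, if $\mG = -(-\Delta)^{\alpha/2}$ with $0 < \alpha \le 2$, then these statements hold if and only if $\alpha \ge 1$.
\end{thm}

\begin{proof}
Theorem \ref{thm:comp} shows that (1) implies (2), and (2) clearly implies (3). If (1) fails, then Theorem \ref{thm:counter} shows that (3) fails. The normal part of $-(-\Delta)^{\alpha/2}$ generates a symmetric $\alpha$-stable process, which satisfies \eqref{eq:UV} exactly when $\alpha \ge 1$.
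\end{proof}

\begin{remark}
Statements $(2)$ and $(3)$ concern all equations driven by $\mL$. A particular equation can be well posed when $\mL$ has bounded variation, as is the equation in {\rm \cite{LY2020}}. Also, our proofs use translation invariance of the dynamics on each side. We make no claim about curved interfaces or state-dependent drifts, or about normal noise of infinite activity that depends on the regime or on the controls. \qed
\end{remark}

\section{Exponential Parisian ruin: two-regime risk model}\label{sec:ruin}

Claims arrive at rate $\lambda > 0$, with sizes distributed as a positive random variable $Y$ that has distribution $F_Y$ and satisfies $\E (Y^2) < \infty$. Let $N(dt, dy)$ be the corresponding Poisson random measure. Let $Z$ be an independent L\'evy process with generator $\mL$, which represents fluctuations that cannot be reinsured. We use the augmented filtration generated by $N$ and $Z$.

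As before, $i(x) = +$ for $x \ge 0$ and $i(x) = -$ for $x < 0$. In regime $i$, the insurer collects premium at rate $c_i \in \R$. It chooses its retention from an arbitrary non-empty set $\mR_i$ of Borel functions $R$ with $0 \le R(y) \le y$. Reinsurance is priced by the mean-variance principle with loadings $\theta_i, \eta_i \ge 0$, so the net premium rate equals
\[
c_i(R) = c_i - (1 + \theta_i) \lambda \E \big( Y - R(Y) \big) - \frac{\eta_i}{2} \, \lambda \E \big( (Y - R(Y))^2 \big).
\]
A pair $(R, X)$ is {\it admissible} from $x$ if $R_t(y)$ is a predictable random field, $X$ is adapted and c\`adl\`ag, $R_t \in \mR_{i(X_{t-})}$ for $t > 0$, and
\begin{equation}\label{eq:X}
X_t = x + \int_0^t c_{i(X_{s-})}(R_s) \, ds + Z_t - \int_0^t \int_0^\infty R_s(y) \, N(ds, dy).
\end{equation}
The time $\tau$ of exponential Parisian ruin has hazard rate $\rho \one_{\{X_t < 0\}}$, with $\rho > 0$. For $\beta > 0$, the value function is
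\begin{equation}\label{eq:psi}
\psi(x) = \inf_{(R, X)} \E \big( e^{-\beta \tau} \one_{\{\tau < \infty\}} \big) = \inf_{(R, X)} \E \int_0^\infty D_t \, f_{i(X_t)} \, dt,
\end{equation}
in which $D_t = \exp \big( - \int_0^t k_{i(X_s)} \, ds \big)$, $(k_+, f_+) = (\beta, 0)$, and $(k_-, f_-) = (\beta + \rho, \rho)$. The HJB equation is \eqref{eq:main} with $d = 1$ and
\begin{align}
F_i(x, r, \var) &= \sup_{R \in \mR_i} \big[ k_i r - f_i - \mG_i^R \var(x) \big], \label{eq:HJB} \\
\mG_i^R \var(x) &= \mL \var(x) + c_i(R) \var'(x) + \lambda \E \big( \var(x - R(Y)) - \var(x) \big). \notag
\end{align}
Because $0 \le R(Y) \le Y$ and $\E(Y^2) < \infty$, conditions (A1)--(A3) hold.

\begin{thm}\label{thm:ruin}
If $Z$ has unbounded variation, then $\psi$ is continuous, and it is the unique bounded viscosity solution of the HJB equation given by \eqref{eq:main} and \eqref{eq:HJB}.
\end{thm}

\begin{proof}
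Let $u$ be the solution given by Corollary \ref{cor:stable}. We prove $u \le \psi$ and then $\psi \le u$.

\medskip

\noindent {\bf Lower bound.} We adapt Krylov's method of shaking the coefficients \cite{K2000}. Apply Perron's method to the operator that equals $\max(F_+, F_-)$ for $|x| \le 1/n$ and $F_{i(x)}$ elsewhere, and call the result $w_n$. By Corollary \ref{cor:stable}, $w_n \to u$ locally uniformly. The envelope $w_n^*$ satisfies $F_\pm \le 0$ on $\{\pm x > -1/n\}$ in the viscosity sense.

Let $\bar w_n \ge w_n$ be the sup-convolution of $w_n^*$ with a sufficiently small parameter. Because $k_i$ and $f_i$ are constant, the argument in Appendix \ref{sec:A} shows that $k_\pm \bar w_n - f_\pm - \mG_\pm^R \bar w_n \le 0$ almost everywhere on $\{\pm x > -1/(2n)\}$, for each $R \in \mR_\pm$. Let $\var_n = \bar w_n * \varrho_n$, in which $\varrho_n$ is a mollifier supported in $(-1/(2n), 1/(2n))$. Semi-convexity and Fubini's theorem give $\mG_i^R \var_n \ge (\mG_i^R \bar w_n) * \varrho_n$. Thus, $\var_n \in \mC^2_b$ satisfies
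\[
k_{i(x)} \var_n(x) - f_{i(x)} - \mG_{i(x)}^R \var_n(x) \le 0, \qquad \hbox{for all } x \in \R \hbox{ and } R \in \mR_{i(x)}.
\]
For any admissible pair, It\^o's formula yields
\[
\var_n(x) \le \E \left[ \int_0^T D_t \, f_{i(X_t)} \, dt + D_T \, \var_n(X_T) \right].
\]
Let $T \to \infty$ to obtain $\var_n \le \psi$. Because $\liminf_n \var_n(x) \ge u(x)$, we have $u \le \psi$.

\medskip

\noindent {\bf Upper bound.} Fix $a = (R_+, R_-) \in \mR_+ \times \mR_-$. We first construct a solution $X^{x, a}$ of \eqref{eq:X} with $R_t = R_{i(X_{t-})}$. Between claims, the equation reads
\begin{equation}\label{eq:between}
X_t = x + Z_t + \int_0^t c(X_s) \, ds, \qquad c(y) = c_{i(y)} \big( R_{i(y)} \big).
\end{equation}
Choose a non-increasing sequence of Lipschitz functions $c^m$, bounded by $K$, with $c^m = c$ outside $[-1/m, 1/m]$. The pathwise solutions $X^m$ of \eqref{eq:between} with drift $c^m$ decrease to an adapted process $X$, and $X - Z$ is $K$-Lipschitz in time. By It\^o's formula and Lemma \ref{lem:chi},
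\[
1 \ge \E \chi_n(X_t) - \chi_n(x) \ge \mL \chi_n(0) \, \E \int_0^t \one_{\{X_s = 0\}} \, ds - (C_\chi + K) t.
\]
By letting $n \to \infty$, we see that $X$ spends no time at $0$. Because $c^m(X^m_s) \to c(X_s)$ whenever $X_s \ne 0$, the process $X$ solves \eqref{eq:between}. By restarting this construction after each claim, we obtain $X^{x, a}$ as a measurable function of $x$, $Z$, and $N$.

Restrict $R_+$ and $R_-$ to countable subsets of $\mR_+$ and $\mR_-$ that are dense in those sets for the $L^2(F_Y)$ norm; doing so does not change $F_\pm$. For $h > 0$, the map
\[
T_h \var(x) = \inf_a \, \E \left[ \int_0^h D_t \, f_{i(X_t)} \, dt + D_h \, \var(X_h) \right], \qquad X = X^{x, a},
\]
is a monotone contraction on the bounded Borel functions, with fixed point $0 \le \psi_h \le 1$. By choosing a nearly minimizing $a$ at each of the times $0, h, 2h, \dots$, we see that $\psi \le \psi_h$. Hence, $\psi \le \bar \psi$, in which $\bar \psi$ is the upper half-relaxed limit of $\psi_h$ as $h \to 0$. By Theorem \ref{thm:comp}, it remains to show that $\bar \psi$ is a subsolution.

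Suppose $\var \ge \bar \psi$ with equality at $x$, and modify $\var$ as in Remark \ref{rem:loc}. There are $h_n \to 0$, $x_n \to x$, and $e_n \to 0$ such that $\psi_{h_n} \le \var + e_n$ on $\R$ and $\psi_{h_n}(x_n) \ge \var(x_n) + e_n - h_n^2$. Fix $a = (R_+, R_-)$, and define the bounded, continuous functions $G_i = k_i \var - f_i - \mG_i^{R_i} \var$. The monotonicity of $T_{h_n}$ and It\^o's formula give
\[
\frac{1}{h_n} \, \E \int_0^{h_n} D_t \, G_{i(X_t)}(X_t) \, dt \le h_n + (\beta + \rho) |e_n|, \qquad X = X^{x_n, a}.
\]
As $n \to \infty$, $\sup_{t \le h_n} |X_t - x| \to 0$ in probability. Therefore, $G_\pm(x) \le 0$ if $\pm x > 0$, and $\min \big( G_+(0), G_-(0) \big) \le 0$ if $x = 0$. Because $R_+$ and $R_-$ can be chosen independently of each other, taking the supremum over $a$ gives the inequalities in Definition \ref{def:visc}.
\end{proof}

\begin{remark}
One cannot omit the perturbation from Theorem {\rm \ref{thm:ruin}}. Take $Z = 0$, no reinsurance, $c_+ > 0$, and $c_- = 0$. An insolvent insurer never recovers, so $\psi = \rho/(\rho + \beta)$ on $(-\infty, 0)$. A solvent insurer is safe until its first claim, so $\psi(0) \le \frac{\lambda}{\lambda + \beta} \cdot \frac{\rho}{\rho + \beta}$. Thus, $\psi$ is discontinuous at $0$. \qed
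\end{remark}

\appendix

\section{Proof of Lemma \ref{lem:doubling}}\label{sec:A}

By Remark \ref{rem:loc}, we may assume that the maximum at $\bar x$ is strict and that $\var$ is large outside a compact set. Define
\[
u^\veps(x) = \max_{y \in \R^d} \left[ u(y) - \frac{|x - y|^2}{2 \veps} \right], \qquad v_\veps(x) = \min_{y \in \R^d} \left[ v(y) + \frac{|x - y|^2}{2 \veps} \right].
\]
The functions $u^\veps$ and $- v_\veps$ are bounded, Lipschitz, and semi-convex, and they decrease to $u$ and $-v$ as $\veps \to 0$. By the translation argument in Step 1 of the proof of Theorem \ref{thm:comp}, they satisfy
\begin{equation}\label{eq:conv}
F \big(x, u^\veps(x), u^\veps \big) \le c_1 + \omega(\veps), \qquad F \big(x, v_\veps(x), v_\veps \big) \ge - c_2 - \omega(\veps)
\end{equation}
in the viscosity sense on a fixed neighborhood of $\bar x$, for small $\veps$, with $\omega(\veps) \to 0$.

Suppose $u^\veps$ has a second-order Taylor expansion at a point $x$ of this neighborhood. Then, \eqref{eq:gen} defines $\mG^{ab} u^\veps(x)$. For each $\eta > 0$, there is a function $\phi \in \mC^2_b$ such that
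\[
0 \le \phi(x + z) - u^\veps(x + z) \le \eta \big( 1 \wedge |z|^2 \big), \qquad \hbox{for all } z \in \R^d.
\]
To construct it, take the Taylor polynomial plus $\eta |z|^2/2$ near $x$, take a smooth uniform approximation of $u^\veps$ from above away from $x$, and join them with a cutoff function. By (A1), $|\mG^{ab} \phi(x) - \mG^{ab} u^\veps(x)| \le C \eta$, uniformly in $a$ and $b$. Thus, the first inequality in \eqref{eq:conv} holds pointwise at $x$. The same reasoning applies to $v_\veps$.

The function $u^\veps - v_\veps - \var$ attains its global maximum at points $x_\veps \to \bar x$, and $(u^\veps - v_\veps)(x_\veps) \to (u - v)(\bar x)$. Apply Alexandrov's theorem and Jensen's lemma (Theorem A.2 and Lemma A.3 in \cite{CIL1992}), and cut off the perturbations away from $x_\veps$. We obtain functions $\var_n \to \var$ in the $\mC^2_b$ norm and points $x_n \to x_\veps$ with two properties: $u^\veps - v_\veps - \var_n$ has a global maximum at $x_n$, and both $u^\veps$ and $v_\veps$ have second-order expansions there. For all $a$ and $b$,
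\[
\mG^{ab} u^\veps(x_n) - \mG^{ab} v_\veps(x_n) \le \mG^{ab} \var_n(x_n).
\]
For small $\veps$ and large $n$, we have $u^\veps(x_n) > v_\veps(x_n)$. By subtracting the inequalities in \eqref{eq:conv} and using $k^{ab} \ge \beta$, we get
\[
\beta \big( u^\veps(x_n) - v_\veps(x_n) \big) \le c_1 + c_2 + 2 \omega(\veps) + \sup_{a, b} \mG^{ab} \var_n(x_n).
\]
By (A1), the functions $\mG^{ab} \var$ are equicontinuous at each point. Let $n \to \infty$ and then $\veps \to 0$ to finish the proof. \qed

\end{document}
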